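# Identification of randomly refined grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Context-free languages cannot be identified from positive data, and the subclasses known to be efficiently identifiable obey strong restrictions. For automata, one useful restriction is that of biRFSA, whose states can be read from the residuals of the language on both sides. We show that sparse random rules give grammars an approximate form of this property, and that this form suffices for exact learning.

Fix any context-free or multiple context-free grammar in a standard normal form, with a recursive start symbol and with accessible nonterminals that derive long enough words. Split each nonterminal into $n$ copies and each letter into $n^\kappa$ copies. Keep each copy of each rule independently, with probabilities that are powers of $n$ in an explicit range. With probability $1-n^{-\omega(1)}$, the resulting grammar, less its redundant rules, is recovered in polynomial time from any positive sample that contains its sentences up to a constant length.

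For uniformly random grammars in Chomsky normal form, with polynomially many letters and polynomially many categories per letter, the result is sharp. Apart from two critical exponents, it holds exactly when the language is neither finite nor cofinite. In that range the grammar is also the only one in Chomsky normal form that generates its language with at most $n$ nonterminals.

## 1 Introduction

Our setting is Gold's identification in the limit from positive data [9]. The learner sees sentences of the target language and nothing else. We use the version based on characteristic samples, as in [14].

**Definition 1** *A family of grammars is* polynomially identifiable from positive data *if there is a polynomial-time algorithm with the following property. Each grammar $G$ of the family has a sample $W_G\subseteq L(G)$, of size polynomial in that of $G$, such that the algorithm returns a grammar for $L(G)$ on every finite input $W$ with $W_G\subseteq W\subseteq L(G)$. The identification is* strong *if the output is $G$ itself, up to the names of nonterminals and the removal of redundant rules.*

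Even the regular languages are not identifiable [9], so restrictions are needed. Angluin's reversible languages [1] are the classical example. Their counterparts for grammars are the substitutable languages [5] and their extensions [22,23,13], some of which can be learned strongly [4]. In these classes, two words of the same type that share one context share all their contexts. Other positive results use membership queries [3], or assume a probabilistic grammar in which each nonterminal has an anchor, that is, a letter derived by no other nonterminal [6]. Unrestricted probabilistic grammars are not determined by their distribution of sentences [10].

Latteux, Lemay, Roos and Terlutte [14] looked for learnable classes in which a word may have many analyses. Starting from residual automata [8], they considered biRFSA, where the left and right languages of each state are residuals. A state is then given by a couple $[u,v]$ with $uv\in L$ and $(Lv^{-1})(u^{-1}L)\subseteq L$. The canonical biRFSA is a minimal NFA, and it is the only one for biseparable languages [15]. They obtained polynomial identification under an additional condition on the order of words. This leaves a basic question: is it exceptional or usual that the hidden symbols of a nondeterministic device can be read from the residuals of its language?

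For deterministic automata, the study of typical targets goes back to [21]. Random grammars were considered in [7], and random hierarchy models [2] now have learning guarantees [18,12]. Those models have a fixed tree. The variant of [17] allows varying trees and ambiguity, and learns from sentences labelled by their root. All these hierarchy models have bounded depth, so their languages are finite.

We answer the question for recursive grammars. An arbitrary grammar, the *skeleton*, fixes the possible shapes of derivations. Its symbols receive features, as in grammars with latent annotations [16], and chance decides which combinations of features each rule accepts. We prove three results.

- Sparse random refinements of any multiple context-free skeleton satisfying three mild conditions are strongly and polynomially identifiable from positive data, with probability $1-n^{-\omega(1)}$ (Theorem 19). The learner is told neither the skeleton nor the probabilities. It receives one sufficiently large integer, independent of $n$.
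- For uniformly random grammars in Chomsky normal form with ambiguous letters, this covers every non-critical exponent for which the language is neither finite nor cofinite (Theorem 20). These grammars have no anchors and their languages are not substitutable (Proposition 21).
- In the same range, the grammar is the unique grammar in Chomsky normal form with the fewest nonterminals for its language (Theorem 24).

Throughout, the alphabet grows as an arbitrary positive power of $n$. The skeleton and the exponents are fixed, and the degrees of the polynomials depend on them.

## 2 Preliminaries

A *tuple* is a finite sequence of non-empty words. Its length $|w|$ is its total number of letters. We use multiple context-free grammars [19] in a usual normal form (see [23]).

**Definition 2** *A* grammar *has an alphabet $\Sigma$, a set $V$ of nonterminals with fan-outs $d(A)\ge1$, a start symbol $S$ of fan-out $1$, and rules $A\to f(B_1,\dots,B_h)$ with $h\ge0$. Here $f$ is a sequence of $d(A)$ non-empty words over $\Sigma$ and the variables $x_{ij}$, for $i\le h$ and $j\le d(B_i)$, such that:*

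- *each variable occurs exactly once, and $x_{11},\dots,x_{h1}$ occur in this order;*
- *$x_{i,j+1}$ occurs later than $x_{ij}$, and $x_{ij}x_{i,j+1}$ is not a factor of a word of $f$;*
- *if $f$ has $t$ occurrences of letters, the* size *$h+2t$ of the rule is at least $2$.*

If $B_i$ derives the tuple $w_i$ for each $i$, then $A$ derives $f(w_1,\dots,w_h)$, where $x_{ij}$ is replaced by the $j$th word of $w_i$. We write $L_A$ for the set of tuples derived by $A$, and $L_A^\ell$ for those of length $\ell$. The language is $L=L_S$. When all fan-outs are $1$, these are the context-free grammars without empty rules or unit rules, and tuples are words.

In a derivation tree, the vertices where a rule is applied are the *nodes*. The children of a node are the nonterminals and letters of the right side of its rule. We allow nonterminal leaves, called *holes*. A tree with at least one node, root $A$ and holes $B_1,\dots,B_h$ composes to a *derived rule* $r:A\to f(B_1,\dots,B_h)$. This rule satisfies the conditions of Definition 2, and
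$$\mathrm{size}(r)-1=\sum_{\text{nodes }x}\big(\mathrm{size}(\text{rule at }x)-1\big).\tag{1}$$
In particular, a tree with no letter and at most one hole is a bare hole.

A *context* is a word $c=u_0\square u_1\cdots\square u_d$, where $d\ge1$, $u_i\in\Sigma^*$, and $u_1,\dots,u_{d-1}$ are non-empty. Its length $|c|$ is its number of letters. Filling its gaps with a tuple $w$ gives a word $c[w]$. A tree with root $S$ and a single hole $A$ spells a context, called a *context of $A$*. The context $\square$ belongs to $S$ alone. The *residual* of $L$ by $c$ at length $\ell$ is
$$R_\ell(c)=\{w : |w|=\ell,\ c[w]\in L\}.$$

A rule is *redundant* if it is derived by a tree with at least two nodes. The *core* of a grammar is obtained by deleting all redundant rules. A grammar in Chomsky normal form, with rules $A\to BC$ and $A\to a$, is its own core.

**Lemma 3** *A grammar and its core have the same derived rules. The core consists of the derived rules that are not a composition of two derived rules of smaller size.*

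**PROOF.** By (1), a redundant rule is derived from rules of smaller size. The first claim follows by induction on the size. For the second, a tree with at least two nodes can be cut at a node other than its root, and conversely two trees can be glued. □

Our main probabilistic tool is the following inequality.

**Proposition 4 (Kim and Vu [11])** *Let each of $N$ elements belong to a random set $G$ independently, and let $p(Z)$ be the probability that $Z\subseteq G$. Let $\mathcal Z$ be a multiset of non-empty sets of at most $d$ elements, and let $Y$ count its members contained in $G$. Put*
$$E_J=\sum_{Z\in\mathcal Z,\ Z\supseteq J}p(Z\setminus J),\qquad E=\max_JE_J,\qquad E'=\max_{J\ne\emptyset}E_J.$$
*For $\lambda>1$, the probability that $|Y-E_\emptyset|>8^d\sqrt{d!}\,\lambda^d\sqrt{EE'}$ is $O(N^{d-1}e^{-\lambda})$.*

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We write $a\lesssim b$ for $a\le b(\log n)^{O(1)}$. We shall have $d$ bounded and $N$ polynomial in $n$, and we take $\lambda=\log^2n$. Then $Y\lesssim E$ w.o.p. If moreover $E'=O(n^{-\varepsilon}E_\emptyset)$ for some $\varepsilon>0$, then $Y=(1+o(1))E_\emptyset$ w.o.p. These conclusions hold simultaneously for polynomially many multisets.

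## 3 Biresidual grammars

As in [3], we represent a nonterminal by a set of contexts and a set of tuples that determine each other. The difficulty is to select the right couples of sets. A context may accept a word without that word being a constituent, so we cannot expect a residual to equal the language of a nonterminal. We therefore test the inclusion of [14] only up to sets that are small in number.

Fix an integer $m$ and a language $L$ having words of at least two lengths not exceeding $m$.

**Definition 5** *Let $i<j$ be the two largest such lengths, and let $N_i,N_j$ be the numbers of words of $L$ of these lengths. Put*
$$\theta_\ell=N_j\,(N_i/N_j)^{(j-\ell)/(j-i)},\qquad g=2^{\lfloor\sqrt{\log_2N_j}\rfloor}.$$
*A set of tuples of length $\ell$ is* heavy *if it has at least $\max(g,\theta_\ell/g)$ elements.*

Thus a heavy set is nearly as large as the growth of $L$ predicts for length $\ell$.

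**Definition 6** *Let $|c|\le m$ and $\ell\le m$, with $R_\ell(c)$ heavy. Put*
$$C=\{c' : |c'|\le m,\ R_\ell(c)\cap R_\ell(c')\text{ is heavy}\},\qquad Y=\bigcap_{c'\in C}R_\ell(c').$$
*If $Y$ is heavy, then $[C,Y]$ is a* characteristic couple *of $L$.*

Let $C_A$ be the set of contexts of $A$ of length at most $m$.

**Definition 7** *A grammar for $L$ is* $m$-biresidual *if its rules have size at most $m$ and the following hold.*

1. *Every characteristic couple has the form $[C_A,L_A^\ell]$, every nonterminal $A$ gives such a couple, and the sets $C_A$ are pairwise distinct.*
2. *If $w$ has $d(A)$ components, $|w|\le m^2$, and $c[w]\in L$ for all $c\in C_A$, then $w\in L_A$.*
3. *Let $A\to f(B_1,\dots,B_h)$ be any rule of size at most $m$ over $V$ and $\Sigma$. If $f(Y_1,\dots,Y_h)\subseteq L_A$ for some heavy sets $Y_i=L_{B_i}^{\ell_i}$ with $\ell_i\le m$, then it is a derived rule of the grammar.*

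**Proposition 8** *For fixed $m$, the $m$-biresidual grammars are strongly and polynomially identifiable from positive data. The characteristic sample is the set of sentences of length at most $m^2+m$.*

**PROOF.** On input $W$, run the following algorithm. If a step is undefined, return a grammar that lists $W$.

```
compute the characteristic couples of W
V := the set of their first components
for each C in V, choose one characteristic couple [C, Y(C)]
S := the member of V that contains □
D := the rules C → f(C1,...,Ch) of size at most m, over the letters of W,
     such that c[f(w1,...,wh)] is in W for all c in C and all wi in Y(Ci)
return the rules of D that are not a composition of two rules of D
```

Only words of length at most $m^2+m$ are tested, and $W$ agrees with $L$ on these. By condition 1, the computed nonterminals correspond bijectively to those of the target, and the start symbol is correct. A derived rule of size at most $m$ passes the test. Conversely, a rule that passes satisfies $f(Y_1,\dots,Y_h)\subseteq L_A$ by condition 2, so it is derived by condition 3. By Lemma 3 the output is the core.

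For fixed $m$, a word of bounded length has boundedly many decompositions $c[w]$. All the enumerations are therefore polynomial in the size of $W$. The characteristic sample is polynomial in the number of letters of the grammar. □

## 4 Random refinements

Fix positive reals $\gamma,\sigma,\delta,\tau$ with $\delta+\tau=1$. Put $\kappa=\gamma+\sigma$ and $\eta=\min(\gamma,\sigma,\delta,\tau)$.

**Definition 9** *Let $\Gamma$ be a grammar, called the* skeleton*, with start symbol $S_0$. Its* random refinement *$G$ has nonterminals $(A,i)$ for $1\le i\le n$ and letters $(a,i)$ for $1\le i\le\lceil n^\kappa\rceil$, where $A$ and $a$ are symbols of $\Gamma$. The number $i$ is the* feature*. The start symbol is $S=(S_0,1)$.*

*A* possible rule *is obtained by giving a feature to each occurrence of a symbol in a rule of $\Gamma$. If its right side has $h$ nonterminals and $t$ letters, it belongs to $G$ with probability*
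$$n^{-\tau-\delta h-\sigma t},$$
*independently of the other possible rules.*

**Example 10** *The skeleton $S_0\to aS_0\mid a$ gives random nondeterministic automata. The skeleton $S_0\to S_0S_0\mid a$ gives the uniformly random grammars of Section 6. The skeleton with rules*
$$S_0\to(\sharp x_{11})(S_0),\qquad S_0\to(x_{11}\sharp x_{12})(A),\qquad A\to(yx_{11},yx_{12})(A),\qquad A\to(y,y),$$
*for $y\in\{a,b\}$, generates the words $\sharp^iu\sharp u$ with $u\in\{a,b\}^+$, a language that is not context-free. Theorem 19 applies to all three, for all values of the exponents.*

Let $M$ be a constant, taken as large as each application requires. All trees and auxiliary sets below have size bounded in terms of $M$. Implicit constants depend only on $M$, the skeleton and the exponents. The letter $\varepsilon$ denotes a positive constant of the same kind, which may be decreased finitely many times.

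**Definition 11** *A* pattern *is a sequence of derivation trees of $\Gamma$, each with at least one node, in which some roots, holes and letters have been given features. These vertices are* fixed *and the others are* free*. A* labelling *gives a feature to every free vertex. It is* realised *if all its rules belong to $G$.*

In set-theoretic expressions, a labelling $\varphi$ stands for its set of rules. Order the vertices of a pattern breadth first. Given a set $J$ of possible rules, call a node of $\varphi$ *new* if its rule is not in $J$ and is not used at an earlier node. Otherwise call it *old*.

Let $X$ be a set of nodes. Its *pieces* are its connected components. An *exit* is a nonterminal child of a node of $X$ that is not itself in $X$. We use the following counts:

- $P$ and $H$ are the numbers of pieces and exits;
- $F$ and $F'$ are the numbers of free and fixed letters whose parent is in $X$;
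- $U$ is the number of free roots in $X$ and of free holes whose parent is in $X$.

The *exponent* of $X$ is
$$e(X)=\gamma F-\sigma F'-\tau P-\delta H+U.\tag{2}$$
It is the sum of the exponents of the pieces. The next lemma adapts the counting of extensions in random graphs [20].

**Lemma 12** *Let a pattern and a set $J$ have bounded size. The sum of $p(\varphi\setminus J)$, over the labellings whose set of new nodes is $X$, is $O(n^{e(X)})$. Hence, w.o.p., every pattern of bounded size has $\lesssim\max_Xn^{e(X)}$ realised labellings.*

**PROOF.** For each old node, specify the rule of $J$ or the earlier node that it repeats. There are $O(1)$ ways to do so. In breadth-first order, if $x'$ precedes $x$, then the children of $x'$ precede those of $x$. So the symbol of an old node, or of a child of an old node, is either prescribed or equal to the symbol of a specified earlier vertex.

The labelling is therefore determined by the remaining free vertices. These are $F$ letters, $U$ roots and holes, and the $q=|X|-P$ nodes of $X$ whose parent is in $X$. This leaves $O(n^{\kappa F+U+q})$ labellings.

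The rules of $\varphi\setminus J$ are exactly those at the new nodes, and they are distinct. Thus
$$p(\varphi\setminus J)=n^{-\tau(q+P)-\delta(q+H)-\sigma(F+F')}.$$
Since $\delta+\tau=1$, the product is $O(n^{e(X)})$. The last claim follows from Proposition 4. □

**Lemma 13** *Consider a pattern made of one tree, all of whose letters are fixed. Suppose that it has a fixed root and at most one hole, or that it has no hole and more than $\delta/\sigma$ letters. Then $e(X)<0$ for every non-empty $X$.*

**PROOF.** It suffices to treat a single piece. We have $F=0$ and $U\le1$, and the claim is clear if $U=0$. Otherwise the exponent is $-\delta(H-1)-\sigma F'$. By (1), $H+2F'\ge2$, so this is negative when $H\ge1$. If $H=0$, the piece contains the free root and is the whole tree. Then $\sigma F'>\delta$. □

We now show that most large derivations have no competing analysis.

**Definition 14** *A tree of a pattern is* ample *if its root and holes are fixed, its $\ell$ letters are free, and one of the following holds:*

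- *it has no hole and $\gamma\ell>\tau$; its* weight *is then $\gamma\ell-\tau$;*
- *it has one hole, at depth greater than $1/\eta$; its weight is then $\gamma\ell-1$.*

*A pattern is ample if all its trees are. Its weight is the sum of theirs.*

*Let $K$ be a set of symbols containing the roots and holes of an ample pattern, and let $\varphi$ be a labelling. The symbols at its free vertices are called* private*. A* test tree *is a tree of possible rules with at most $M$ letters, each private or in $K$, which either has its root in $K$ and at most one hole, or has no hole and more than $\delta/\sigma$ letters. The labelling is* $K$-good *if it is realised and:*

*(a) its free vertices carry pairwise distinct symbols, none of them in $K$;*

*(b) in every test tree whose rules are in $G$, each rule containing a private symbol is a rule of $\varphi$.*

**Lemma 15** *W.o.p., for every ample pattern and every such $K$, both of bounded size, the following holds. If the weight is $e$, there are $\Theta(n^e)$ realised labellings, and only $O(n^{e-\varepsilon})$ of them are not $K$-good.*

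**PROOF.** The set of all nodes has exponent $e$. We first show that every other set $X$ has a smaller exponent. By additivity we may consider one tree, with $\ell$ letters.

Suppose the tree has no hole. The empty set has exponent $0<\gamma\ell-\tau$. A non-empty set has exponent at most $\gamma\ell-\tau$, with equality only if $P=1$, $H=0$ and $F=\ell$. It is then a full subtree containing all the letters, which by (1) is the whole tree.

Suppose the tree has a hole, at depth $D>1/\eta\ge2$. Call the $D$ ancestors of the hole its spine. Each has a child off the spine.

- If $H\ge1$, then $e(X)\le\gamma\ell-1$, with equality only if $P=H=1$ and $F=\ell$. Two children of the root lead to letters, so the piece contains the root. Its only exit has no letter below it, so this exit is the hole. Thus $X$ contains every node.
- If $H=0$, no node of the spine is in $X$. A child off the spine that spans $j$ letters contributes either $0$ or at most $\gamma j-\tau$, hence at most $\gamma j-\eta$. So $e(X)\le\gamma\ell-D\eta<\gamma\ell-1$.

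There are finitely many exponents. By Lemma 12, for any bounded $J$:

(i) the sum of $p(\varphi\setminus J)$ over all labellings is $O(n^e)$;

(ii) the labellings with an old node contribute $O(n^{e-\varepsilon})$.

The labellings without old nodes all have the same value of $p$. A fraction $O(n^{-\eta})$ of all labellings repeat a private symbol or take one from a given bounded set. Hence:

(iii) these labellings also contribute $O(n^{e-\varepsilon})$.

The labellings satisfying (a) give $E_\emptyset=\Omega(n^e)$. A labelling containing a non-empty $J$ has an old node, so $E'=O(n^{e-\varepsilon})$. Proposition 4 gives $\Theta(n^e)$ realised labellings. By (iii), it also bounds the number of those that violate (a).

For (b), apply Proposition 4 to the sets $\varphi\cup T$, where $\varphi$ satisfies (a) and $T$ is a test tree having a rule outside $\varphi$ that contains a private symbol. We have
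$$E_J\le\sum_\varphi p(\varphi\setminus J)\sum_Tp\big(T\setminus(J\cup\varphi)\big).$$
Given $\varphi$, the test trees are labellings of $O(1)$ patterns of the kind treated in Lemma 13. By Lemma 12, the inner sum is $O(1)$, and the trees not contained in $J\cup\varphi$ contribute $O(n^{-\varepsilon})$ to it. By (i), these trees contribute $O(n^{e-\varepsilon})$ in total.

If $T\subseteq J\cup\varphi$, then a private symbol of $\varphi$ occurs in a rule of $J$. By (iii), these terms also contribute $O(n^{e-\varepsilon})$. So $E=O(n^{e-\varepsilon})$, and the claim follows after decreasing $\varepsilon$. □

## 5 Polynomial identification of random refinements

**Definition 16** *A skeleton is* admissible *if every nonterminal has a context, every nonterminal derives a tuple of length greater than $\tau/\gamma$, and $S_0$ has a context other than $\square$.*

*A* frame *for a nonterminal $A$ of $G$ is an ample tree with root $S$ and hole $A$, subject to two conditions. Its context begins with a letter if some context of $S_0$ does, and it ends with a letter if some context of $S_0$ does.*

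The condition on lengths holds for all exponents when each nonterminal derives infinitely many tuples. When $\gamma>\tau$, it only asks that each nonterminal derive something. The condition on $S_0$ can be met by adding a rule $S_0\to\sharp S_0$.

From now on the skeleton is admissible. Every nonterminal then has a frame of bounded size, obtained by stacking contexts of $S_0$ above a context of its skeleton symbol.

We shall use the following *copy property*. Let $\varphi$ be $K$-good and let $T$ be a test tree of $G$. A private symbol occurs at exactly one vertex of $\varphi$. Wherever it occurs in $T$, the rule applied to it and the rule that introduces it, when they exist, are those of $\varphi$. Now suppose that a private vertex of $T$ has a non-private ancestor. Moving up and down from that vertex, we find that it lies in a copy of a whole tree of $\varphi$, rooted at or below that ancestor. The only exception is that the copy is cut short if one of its private vertices is the hole of $T$.

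**Lemma 17** *The following hold for derivation trees of $G$ with at most $M$ letters.*

*(a) Let $\varphi$ be a $K$-good labelling of a frame for $A$, with context $c$. Then $c$ is a context of no other nonterminal. If the letters of $w$ are in $K$, every tree deriving $c[w]$ from $S$ consists of $\varphi$ and a tree deriving $w$ from $A$.*

*(b) Let $\varphi$ be a $K$-good labelling of ample trees without holes, deriving $w_1,\dots,w_h$ from $B_1,\dots,B_h$. Let $A$ and the letters of $f$ be in $K$. Every tree deriving $f(w_1,\dots,w_h)$ from $A$ consists of the trees of $\varphi$, attached to a tree that composes to $A\to f(B_1,\dots,B_h)$. When $h=1$ and $f$ is the identity, this means that $A=B_1$ and that the tree is $\varphi$.*

**PROOF.** (a) Let $T$ have root $S$ and one hole, and spell $c$. It contains each private letter once and no other letter. A copy of $\varphi$ that was cut short would contain some letter and miss another. The missing letter would lie in a second, complete copy, which would repeat a letter. So $T$ contains a complete copy of $\varphi$, with no letter outside it. By (1), $T=\varphi$.

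Now let $T$ derive $c[w]$ from $S$. It contains a copy of $\varphi$. Hence $c[w]=u\,c[w']\,v$, where $w'\in L_A$ and $u\square v$ is a context of $S$. If $c$ begins with a letter, that letter occurs only once, so $u$ is empty. Otherwise $u$ is empty by the definition of a frame. Likewise $v$ is empty. The gaps of $c$ are separated by letters that occur only once, so $w'=w$.

(b) The tree contains a copy of each tree of $\varphi$. These copies are disjoint, since they have no common letter. Removing them leaves a tree with holes $B_1,\dots,B_h$. The components of the $w_i$ are non-empty and each of their letters occurs once. Replacing these components by variables therefore gives back $f$. □

Let $\mathrm{Cat}_\ell(c)$ be the set of nonterminals $A$ such that $c$ is a context of $A$ and $L_A^\ell\neq\emptyset$. When $\gamma\ell>\tau$, call a set of tuples of length $\ell$ *small* if it has $O(n^{\gamma\ell-\tau-\varepsilon})$ elements. The next lemma holds for every short context, not only for most of them.

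**Lemma 18** *W.o.p., the following hold for all $c$ and $\ell$ with $|c|+\ell\le M$.*

*(a) If $\gamma\ell\le\tau$, then $|R_\ell(c)|\lesssim1$.*

*(b) If $\gamma\ell>\tau$ and the skeleton symbol of $A$ derives a tuple of length $\ell$, then $|L_A^\ell|=\Theta(n^{\gamma\ell-\tau})$. Moreover $L_A^\ell\cap L_B^\ell$ is small for every $B\ne A$.*

*(c) If $\gamma\ell>\tau$, then $|\mathrm{Cat}_\ell(c)|\lesssim1$, and $R_\ell(c)$ is the union of a small set and of the sets $L_A^\ell$ with $A\in\mathrm{Cat}_\ell(c)$.*

**PROOF.** For (b), apply Lemma 15 with $K=\{A,B\}$ to each of the $O(1)$ ample trees with root $A$, no hole and $\ell$ letters. By Lemma 17(b), distinct good labellings derive distinct tuples, and none of these is in $L_B$.

For (a) and (c), consider the derivation trees of the sentences $c[w]$ with $|w|=\ell$. They are the realised labellings of $O(1)$ patterns, in which the root and the letters of $c$ are fixed and the other $\ell$ letters are free.

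In (2), the empty set has exponent $0$, and any other set has exponent at most $\gamma\ell-\tau$. Lemma 12 gives (a). When $\gamma\ell>\tau$, it shows that there are $\lesssim n^{\gamma\ell-\tau}$ trees in all. By (b), each $A\in\mathrm{Cat}_\ell(c)$ accounts for $\Omega(n^{\gamma\ell-\tau})$ of them, and a tree contains $O(1)$ nonterminals. Hence $|\mathrm{Cat}_\ell(c)|\lesssim1$.

The exponent $\gamma\ell-\tau$ requires $P=1$, $H=F'=0$ and $F=\ell$. Some node then has exactly the free letters below it. So the patterns without such a node produce a small set of tuples.

In a pattern with such a node, the components derived by the node are the maximal intervals of free letters, because they are separated in the sentence. The node therefore derives $w$, and its label belongs to $\mathrm{Cat}_\ell(c)$. The reverse inclusion is immediate. □

We can now prove the main result.

**Theorem 19** *Let $\gamma,\sigma,\delta,\tau>0$ with $\delta+\tau=1$, and let $\Gamma$ be an admissible skeleton. There is an integer $m_0$ such that, for each fixed $m\ge m_0$, the random refinement $G$ is w.o.p. $m$-biresidual. The algorithm of Proposition 8 then returns the core of $G$, in polynomial time, from every positive sample containing the sentences of length at most $m^2+m$.*

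**PROOF.** Choose $m_0$ large enough to bound:

- the sizes of the rules of $\Gamma$;
- for each skeleton nonterminal, the number of letters of a frame and the length of a derived tuple longer than $\tau/\gamma$;
- two distinct lengths greater than $\tau/\gamma$ of sentences of $\Gamma$.

Let $m\ge m_0$, take $M$ large in terms of $m$, and assume the conclusions of Lemmas 15 and 18.

By Lemma 18(b) for $S$, we have $\theta_\ell=\Theta(n^{\gamma\ell-\tau})$ and $g=2^{\Theta(\sqrt{\log n})}$. Thus $g$ exceeds every power of $\log n$ and is $n^{o(1)}$. For $\gamma\ell\le\tau$, no residual by a context of length at most $m$ is heavy. No set $L_A^\ell$ is heavy either, since it lies in such a residual. For $\gamma\ell>\tau$, every non-empty $L_A^\ell$ is heavy, while a union of $\lesssim1$ small sets is not.

*Condition 2 of Definition 7.* Let $K$ consist of $S$, $A$ and the letters of $w$. Take a $K$-good labelling of the chosen frame for $A$. Its context $c$ is in $C_A$. By Lemma 17(a), $c[w]\in L$ implies $w\in L_A$.

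*Condition 3.* The case $h=0$ is immediate. Otherwise $\gamma\ell_i>\tau$ for each $i$, so there are ample trees without holes, with roots $B_i$ and $\ell_i$ letters. Take a good labelling of this pattern, with $A$ and the letters of $f$ in $K$, and apply Lemma 17(b).

*Condition 1.* We need only consider $\gamma\ell>\tau$. By Lemma 18, $R_\ell(c)\cap R_\ell(c')$ is heavy exactly when $\mathrm{Cat}_\ell(c)$ and $\mathrm{Cat}_\ell(c')$ meet. In particular, $R_\ell(c)$ is heavy exactly when $\mathrm{Cat}_\ell(c)$ is non-empty. Using condition 2, the sets of Definition 6 are
$$C=\bigcup_{A\in\mathrm{Cat}_\ell(c)}C_A,\qquad Y=\bigcap_{A\in\mathrm{Cat}_\ell(c)}L_A^\ell.$$
By Lemma 18(b), $Y$ is heavy exactly when $\mathrm{Cat}_\ell(c)$ is a singleton $\{A\}$. The couple is then $[C_A,L_A^\ell]$.

By Lemma 17(a), each $C_A$ contains a context of no other nonterminal. So the sets $C_A$ are distinct, and each $A$ gives a characteristic couple for a suitable $\ell\le m$. □

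No teacher is needed to supply the sample. Suppose that each example is drawn by choosing a length from a fixed distribution with full support, and then a uniform sentence of that length if there is one. Each word of the characteristic sample has probability at least $n^{-O(1)}$. Polynomially many examples therefore contain that sample w.o.p.

## 6 Random grammars in Chomsky normal form

Fix $\kappa>0$, $0<\alpha<1$ and $\beta>0$. The *uniform random grammar* has $n$ nonterminals and $\lceil n^\kappa\rceil$ letters. Each rule $A\to a$ is present with probability $n^{-\alpha}$, and each rule $A\to BC$ with probability $n^{-\beta}$, all independently.

Let $V_a$ be the set of nonterminals deriving the letter $a$. By Chernoff's bound, w.o.p. all the sets $V_a$ and $V_a\setminus V_b$, for $a\ne b$, have size $\Theta(n^{1-\alpha})$. In particular no letter is an anchor.

**Theorem 20** *Put $\beta_0=2-\alpha$ and $\beta_1=\min(2,\,2-\alpha+\kappa)$. With probability tending to $1$, the uniform random grammar $G$ satisfies the following.*

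1. *If $\beta<\beta_0$, its language is cofinite.*
2. *If $\beta_0<\beta<\beta_1$, its language is neither finite nor cofinite. For any fixed, sufficiently large $m$, the algorithm of Proposition 8 recovers $G$ itself, up to the names of its nonterminals.*
3. *If $\beta>\beta_1$, its language is finite.*

**PROOF.** (1) Let $\zeta=\beta_0-\beta$ and $\ell=\lceil1/\zeta\rceil+2$. We may assume that $G$ contains $\ell$ independent layers of binary rules, each with probability $n^{-\beta}/\ell$.

Fix a word $a_\ell\cdots a_1$ and put $Q_1=V_{a_1}$. Let $Q_{i+1}$ be the set of left sides of rules in layer $i$ whose right side is in $V_{a_{i+1}}Q_i$. Given the lexical rules and the earlier layers, each nonterminal lies in $Q_{i+1}$ independently, with probability $1-\exp(-\Omega(n^{\zeta-1}|Q_i|))$. So w.o.p.
$$|Q_{i+1}|=\Omega\big(\min(n,n^\zeta|Q_i|)\big).$$
Thus $|Q_{\ell-1}|=\Omega(n)$, and w.o.p. $Q_\ell=V$. By a union bound, every nonterminal derives every word of length $\ell$.

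Also, w.o.p., for all $A$ and $a$ there is a rule $A\to BC$ with $B\in V_a$. Induction extends the conclusion to all longer words.

(2) Here $G$ is the random refinement of $S_0\to S_0S_0\mid a$ with the positive exponents
$$\delta=\beta-1,\qquad\tau=2-\beta,\qquad\sigma=\beta-\beta_0,\qquad\gamma=\kappa-\sigma.$$
Theorem 19 applies, and $G$ is its own core. The language is infinite, because it is non-empty and $S$ has a non-trivial context.

Fix a letter $a$ and an integer $\ell>\delta/\sigma$. Apply Lemmas 12 and 13 with $J=\emptyset$ and a free root, which is always new. The expected number of trees deriving some $a^j$ with $\ell\le j\le2\ell$, from any nonterminal, is $o(1)$. A binary tree with at least $\ell$ leaves has a subtree with between $\ell$ and $2\ell$ leaves. So, with probability tending to $1$, no $a^j$ with $j\ge\ell$ is in $L$.

(3) If $\beta>2$, the expected number of binary rules for $S$ is $o(1)$. Otherwise choose $s$ with $1-\alpha+\kappa<s<\beta-1$, and put $t=\lceil n^s\rceil=o(n)$. With probability tending to $1$, fewer than $t/2$ nonterminals derive a letter.

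Starting from these, process the productive nonterminals one at a time. At each step, expose the rules whose right side uses only processed nonterminals. The first $t$ steps examine at most $nt^2$ possible rules, and find on average at most $t^2n^{1-\beta}=o(t)$ of them. So, with probability tending to $1$, fewer than $t$ nonterminals are productive. By symmetry, $S$ is one of them with probability $o(1)$. □

In the rest of the paper we assume $\beta_0<\beta<\beta_1$ and use the exponents above. We first check that these languages lie outside the substitutable classes.

**Proposition 21** *For each fixed $\ell$, w.o.p. no two distinct words of length $\ell$ are accepted by the same contexts.*

**PROOF.** Fix distinct letters $a,b$ and condition on the lexical rules. For a pair $A\ne B$, the event that $A\Rightarrow^*aB$ but not $A\Rightarrow^*bB$ has probability $\Theta(n^{-1-\sigma})$. These events are independent for different pairs, and $\sigma<1$. So w.o.p. such a pair exists for all $a\ne b$.

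Let $w=a_1\cdots a_\ell$ and $w'=b_1\cdots b_\ell$ be distinct. Choose $A_i\ne B_i$ with $A_i\Rightarrow^*a_iB_i$ for all $i$, so that $A_i\Rightarrow^*b_iB_i$ fails for some $i$. Put $B_0=S$, and let $K$ contain all these symbols and the letters of $w$ and $w'$. Take a $K$-good labelling of ample trees $t_0,\dots,t_\ell$, where $t_i$ gives $B_i\Rightarrow^*A_{i+1}r_i$ for $i<\ell$, and $t_\ell$ gives $B_\ell\Rightarrow^*r_\ell$. Then $wr_\ell\cdots r_0\in L$.

Suppose that $w'r_\ell\cdots r_0$ has a derivation tree. It contains a copy of each $t_i$. Let $s_i$ be the first position below the root of that copy. The hole of the copy of $t_{i-1}$ and the root of the copy of $t_i$ both end at the last letter of $r_i$. By the copy property the former is an ancestor of the latter, and it is a proper ancestor since $A_i\ne B_i$. Hence $s_{i-1}<s_i$.

Since $s_\ell=\ell+1$, we get $s_i=i+1$ for all $i$. Then $A_i\Rightarrow^*b_iB_i$ for all $i$, a contradiction. □

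All sentences share the context $\square$, and there are $\Theta(n^{\gamma\ell-\tau})$ sentences of length $\ell>\tau/\gamma$. Given any classification of words into polynomially many types, two sentences of a suitable fixed length have the same type. By Proposition 21 they are not interchangeable. Thus, w.o.p., $L$ is not substitutable [5], nor $k,l$-substitutable for fixed $k,l$ [22], nor substitutable relative to a typing of fixed size [13].

## 7 Minimality of random grammars

We now prove the counterpart of the uniqueness of the minimal NFA of a biseparable language [15].

Fix an integer $D>2/\eta$ and the following binary tree shape. From the root descends a spine of $2D$ binary nodes. Each has one child that derives a single letter, on the left for the root and then alternately on the right and on the left. Below the spine is a node with two children $\nu_1,\nu_2$, each spanning $D$ letters. A sentence of this shape has $4D$ positions, and we call the middle $2D$ its *body*.

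Let $\mathcal T$ be the set of derivation trees of $G$ with this shape and root $S$. Let $\mathcal T_A$ be the set of those with label $A$ at $\nu_1$. Cutting at $\nu_1$ gives an ample pattern, made of a frame for $A$ and a tree with root $A$. Call a member of $\mathcal T_A$ *plain* if it is $\{S,A\}$-good for this pattern. By Lemma 15, w.o.p.,
$$|\mathcal T_A|=\Theta(N),\qquad\text{where }N=n^{4\gamma D-\tau-1},$$
and all but $o(N)$ members of $\mathcal T_A$ are plain.

An interval $I$ of positions is *wide* if it contains at least $D$ positions of the body, but not the whole body. It then omits all $D$ letters on one side of the body. The only nodes of our shape with a wide span are $\nu_1$ and $\nu_2$. We write $z_I$ for the factor of a sentence $z$ on $I$.

**Lemma 22** *Let $\varphi$ be plain, with sentence $z$, and let $I$ be wide. If $z_I\in L_B$, then $I$ is the span of a node of $\varphi$ labelled $B$.*

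**PROOF.** A tree $T$ deriving $z_I$ from $B$ has at least $D>\delta/\sigma$ letters, so it is a test tree. Its letters are private and distinct. It cannot contain a copy of the frame, because $I$ omits a letter of the frame.

A rule of $T$ without private symbols would be binary. By the copy property, each of its two children would dominate a copy of the tree at $\nu_1$, and letters would be repeated. So all rules of $T$ belong to $\varphi$.

The root rule of the frame is not among them, since it would bring the whole frame with it. The other rules of $\varphi$ have distinct left sides. Hence $T$ is a subtree of $\varphi$. □

**Lemma 23** *W.o.p., for every wide interval $I$ of length $\ell$ and every word $w$, the number of trees of $\mathcal T$ with $z_I=w$ is $\lesssim n^{\gamma(4D-\ell)-1}$. If $I$ is not the span of a node, it is $\lesssim n^{\gamma(4D-\ell)-1-\eta}$.*

**PROOF.** Apply Lemma 12 with the root and the letters in $I$ fixed.

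First let $H=0$, so that every node below a node of $X$ is in $X$. If $X$ meets the spine, it contains all nodes of the body, and $F'\ge D$. If it does not, each of the at least $D$ free letters outside the body contributes at most $\gamma-\eta$. In both cases $e(X)\le\gamma(4D-\ell)-2$.

Now let $H\ge1$. Then $e(X)\le\gamma(4D-\ell)-1$, and a further $\eta$ is lost unless $P=H=1$, $F'=0$ and $F=4D-\ell$. In that case let $x$ be the top of the piece and $y$ its exit. The interval $I$ consists of the positions outside $x$ and those below $y$.

Suppose that $x$ is not the root. Then $I$ contains position $1$. Being wide, it contains position $2$ and omits the last position. So $x$ is the second node of the spine, and $y$ dominates position $2$ and part of the body. But then $y$ dominates the whole body, which is impossible. Hence $x$ is the root and $I$ is the span of $y$. □

**Theorem 24** *Let $\beta_0<\beta<\beta_1$. W.o.p., every grammar in Chomsky normal form that generates the language of the uniform random grammar $G$ has at least $n$ nonterminals. Any such grammar with exactly $n$ nonterminals is $G$, up to their names.*

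**PROOF.** Assume the conclusions of Lemmas 15, 18 and 23, with $M$ large in terms of $D$. These concern $G$ alone. Let $G'$ be any grammar in Chomsky normal form for $L$. For a nonterminal $Z$ of $G'$, let $L'_Z$ be the set of words of length at most $4D$ that it derives. Say that $Z$ is *tied to $A$* if $A$ is the unique nonterminal of $G$ with $L'_Z\subseteq L_A$. Otherwise $Z$ is *loose*.

Let $I$ be wide and different from the span of $\nu_2$. Say that $(Z,I)$ *catches* $\varphi\in\mathcal T$ if some $G'$-tree of the sentence of $\varphi$ has a node labelled $Z$ with span $I$.

Every $\varphi$ is caught. Indeed, in a $G'$-tree of its sentence, take the lowest node covering the body. Either its left child covers at least $D$ positions of the body, or its right child covers more than $D$. That child has a suitable span. Moreover, by Lemma 22, if a plain member of $\mathcal T_A$ is caught by $(Z,I)$ with $Z$ tied, then $I$ is the span of $\nu_1$ and $Z$ is tied to $A$.

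We claim that a loose $Z$ catches $o(N)$ plain trees, uniformly in $G'$ and $Z$. Fix $I$, of length $\ell$, and let $c$ be the context around $I$ in one caught tree. The words of length $\ell$ in $L'_Z$ lie in $R_\ell(c)$, so there are $\lesssim n^{\gamma\ell-\tau}$ of them. If $I$ is not the span of $\nu_1$, Lemma 23 gives $\lesssim Nn^{-\eta}$ caught trees. Otherwise $\ell=D$, and there are two cases.

- Suppose that $L'_Z$ lies in the languages of two distinct nonterminals of $G$. Its words of length $D$ form a small set, and Lemma 23 gives $o(N)$ caught trees.
- Suppose that $L'_Z$ lies in no $L_A$. Decompose $R_D(c)$ as in Lemma 18(c). The small set accounts for $o(N)$ trees. By Lemma 22, every other plain caught tree lies in some $\mathcal T_A$ with $A\in\mathrm{Cat}_D(c)$. For such an $A$, choose $w\in L'_Z\setminus L_A$. The context around $I$ in a caught tree accepts $w$. By Lemma 17(a), its frame is not $K$-good, where $K$ consists of $S$, $A$ and the letters of $w$. Lemma 15 leaves $O(Nn^{-\varepsilon})$ trees for each of the $\lesssim1$ choices of $A$.

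This proves the claim.

Suppose that $u$ nonterminals of $G$ have no nonterminal tied to them. Their $\Theta(uN)$ plain trees must be caught by loose nonterminals. For large $n$, this requires at least $2u$ loose nonterminals. So $G'$ has at least $(n-u)+2u\ge n$ nonterminals.

If it has exactly $n$, then $u=0$ and being tied is a bijection. Rename the nonterminals so that $L'_A\subseteq L_A$ for all $A$. By Lemma 18(b), the start symbol of $G'$ is $S$. Each lexical rule of $G'$ is plainly a rule of $G$.

Let $A\to BC$ be a rule of $G'$. Every plain member of $\mathcal T_B$ is caught by $B$ at $\nu_1$. So $L'_B$ contains the words of all but a fraction $o(1)$ of the trees of $G$ with root $B$ and the shape below $\nu_1$. The same holds for $C$. By Lemma 15, some $\{A,B,C\}$-good pair of such trees derives words $w_1\in L'_B$ and $w_2\in L'_C$. Then $w_1w_2\in L'_A\subseteq L_A$, and Lemma 17(b) shows that $A\to BC$ is in $G$. Thus $G'\subseteq G$.

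Finally, no rule of $G$ can be omitted. For a rule $A\to a$, put $w=a$. For a rule $A\to BC$, put $w=w_1w_2$ for a good pair as above. Every tree of $G$ deriving $w$ from $A$ uses that rule, by Lemma 17(b) in the binary case. By Lemma 17(a), there is a context $c$ of $A$ such that every tree of $c[w]$ contains such a tree. Since $G'$ generates $c[w]$, it contains the rule. Hence $G'=G$. □

## 8 Conclusion and Prospects

The correspondence between hidden symbols and residuals that defines biRFSA holds, up to small sets, in sparse random refinements of every admissible skeleton. Counting is enough to discard these small sets and to recover the rules exactly from positive data. In the uniform model this works throughout the open range between finite and cofinite languages, and the grammar found is the unique one in Chomsky normal form with the fewest nonterminals.

Several cases remain open. We do not treat the critical exponents $\beta_0$ and $\beta_1$, where constant factors in the probabilities should matter. Our proofs also use trees of bounded size, which requires a growing alphabet. Over a fixed alphabet, sentences of at least logarithmic length would be needed, and misplacing the boundary of a constituent by one letter would no longer cost a power of $n$.

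Finally, the degree of our polynomials depends on the skeleton, because the sample contains all short sentences. For ordered biRFSA, an order on words selects a much smaller sample [14]. A similar selection might give bounds that are polynomial in the size of the skeleton as well, when its shortest derivations have polynomial size.
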